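# Unifying and Separating Training-Free Metrics: When a Forward Pass Determines the Gradients

Claude

*Autonomous unpublished manuscript*

## Abstract

Training-free *neural architecture search* (NAS) ranks networks by gradient statistics at one random initialization. Shu et al. bounded three such metrics from above using the trace of the *neural tangent kernel* (NTK). We ask whether their bounds can be reversed. For homogeneous networks, this comes down to the ratio of the gradient norm to the output, and the answer depends on weight sharing.

*(a)* On any acyclic graph of depth $L$ with ReLU-type activations and untied weights, the ratio is $O(L)$ at all widths, and we determine the optimal constants in its fractional moments. The reverse bounds follow, and a forward pass determines the metrics up to polynomial factors.

*(b)* For convolutional networks with $c$ channels and $\log L\ll c\ll L/\log L$, the worst-case ratio is $\exp(\Theta(L/c))$. No reverse bound polynomial in the number of parameters holds.

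*(c)* Exponential growth also occurs in plain ReLU convolutional networks with large filters and any fixed number of channels.

## 1 Introduction

Training the candidates is the main cost of NAS. Training-free methods avoid it by scoring each candidate at initialization, for example by its gradient norm, SNIP or GraSP [2], or by the condition number $\kappa$ of its NTK [3]. Many of these scores give similar rankings. To explain this, Shu et al. [1] proved that, with high probability,

$$\mathcal M_{\rm Grad}\le C_1\mathcal M_{\rm Trace},\qquad \mathcal M_{\rm SNIP}\le C_2\mathcal M_{\rm Trace},\qquad \mathcal M_{\rm GraSP}\le C_3\mathcal M_{\rm Trace}.\tag{1}$$

This result has since been summarized as saying that the metrics agree up to constants [4].

That reading needs more than (1) provides. Firstly, metrics with a common upper bound can still rank architectures in opposite orders. Secondly, the constants $C_2,C_3$ grow with the square root of the parameter count, which varies across a search space. Thirdly, comparing expectations cannot fill these gaps, because the typical values in a deep network can be exponentially smaller than the means.

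We therefore ask: *for which architectures are the metrics equivalent at a single initialization?* We show that the metrics form two families, one measuring the gradient and the other the output (Sec. 4.1). Without weight sharing, the families agree up to a factor polynomial in the depth (Secs. 4.2 and 4.3). With convolutions they can separate exponentially, and we determine the order of the worst-case exponent (Sec. 5).

## 2 Related Works

Hanin and Nica [5] showed that the ReLU gates of a fully connected chain can be replaced in law by independent gates. Our Lemma A.1 adapts their symmetry argument to graphs. They also estimated finite-width moments of the NTK [6]. Closest to our question, Littwin et al. [7] related the second and fourth moments of layer gradients to those of the outputs of reduced networks, for ResNets and DenseNets. Matveev et al. [8] report that NTK fluctuations in critically initialized convolutional networks are governed by $L/c$. These works do not compare the gradient and the output at the same initialization.

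Kane [9] compared a polynomial of Gaussian variables with its gradient by restricting it to a random circle, and [10] obtains a tail bound linear in the degree. We combine Kane's restriction with the classical Kolmogorov–Smirnov estimate for conjugate functions to get exact constants.

With infinitely many channels, mean-field theory gives gradients and signals the same exponential rate in bias-free ReLU networks [11]. Batch normalization is known to make gradients explode [12]. Labatie [13] observed that a ReLU enlarges a perturbation relative to the *centered* signal, an effect we use in Theorem 4. To our knowledge, exponential growth relative to the full signal, caused by weight sharing without any normalization, has not been proved before.

## 3 Notations and Backgrounds

### 3.1 Networks

A network is a finite directed acyclic graph of neurons, each lying on a path from an input coordinate to the scalar output $f(x)$. An edge carries either a fixed coefficient $a_e$ or a trainable coefficient $a_e\theta_j$. The scales $a_e$ are arbitrary, and $\theta\sim N(0,I_d)$.

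A hidden neuron $v$ forms the weighted sum $z_v$ of its inputs. It returns $\phi_v(z_v)$, which equals $\alpha_vz_v$ if $z_v\ge0$ and $\beta_vz_v$ otherwise. It is *nonlinear* if $\alpha_v\ne\beta_v$. The output neuron is linear, and there are no biases.

The *depth* $L$ is the largest number of trainable edges on a path. We call a network

- *graded* if every input–output path has exactly $L$ trainable edges;
- *untied* if each parameter is used on one edge, and every edge that leaves an input or touches a nonlinear neuron is trainable.

Untied networks include multilayer perceptrons, sparse and multi-branch networks, fully connected DenseNets, and stacks of residual blocks $h+W_2\phi(W_1h)$. The wide and deep architectures of [1] are untied and graded.

Fix $x$. For each choice of slopes, every pre-activation is a polynomial in $\theta$. Discard the zero sets of the nonzero polynomials in this finite list. At every remaining $\theta$, each pre-activation is either nonzero or vanishes on a neighborhood. Hence $f$ is almost surely a polynomial near $\theta$, and its derivatives are classical.

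Throughout, $\nabla=\nabla_\theta$, the variable $Z$ is standard normal, and $0/0=0$.

### 3.2 Training-Free Metrics

Fix inputs $x_1,\dots,x_m$, and write $f_i=f(x_i)$ and $\Theta_{ij}=\nabla f_i^\top\nabla f_j$. Let $\ell_i=(f_i-y_i)^2/2$ have Hessian $H_i$. The metrics of [1] are

$$\mathcal M_{\rm Trace}=\sqrt{\tfrac1m\operatorname{tr}\Theta},\qquad \mathcal M_{\rm Grad}=\Big\|\tfrac1m\sum_i\nabla\ell_i\Big\|,$$

$$\mathcal M_{\rm SNIP}=\Big|\tfrac1m\sum_i\theta^\top\nabla\ell_i\Big|,\qquad \mathcal M_{\rm GraSP}=\Big|\tfrac1m\sum_i\theta^\top H_i\nabla\ell_i\Big|,$$

together with $\kappa=\lambda_{\max}(\Theta)/\lambda_{\min}(\Theta)$. We add a forward score and the gradient-to-output ratio:

$$\mathcal M_{\rm Fwd}=\sqrt{\tfrac1m\sum_i f_i^2},\qquad \Gamma(x)=\frac{\|\nabla f(x)\|}{|f(x)|}.$$

Reversing (1) requires an assumption on the data, since a repeated input with opposite residuals contributes no gradient. We assume label noise: $y_i=y_i^*+\sigma g_i$, with fixed $y_i^*$ and independent standard normal $g_i$. The inputs are arbitrary. The quantity $B=\max_i(|f_i|+|y_i|)$ takes the place of the Lipschitz constant of the loss in [1].

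We write $U\lesssim V$ if, for every $\delta\in(0,\frac12)$, we have $U\le(m/\delta)^CV$ with probability at least $1-\delta$. Here $C$ is an absolute constant, so the notation hides nothing about the architecture.

## 4 Theoretical Analyses of Untied Networks

### 4.1 Two Families of Metrics

We begin with a reduction that also allows shared weights.

**Proposition 1.** *Every network satisfies $\sigma\mathcal M_{\rm Trace}\lesssim\mathcal M_{\rm Grad}\le B\mathcal M_{\rm Trace}$. Every graded network with $L\ge2$ also satisfies*

$$\sigma^2L\,\mathcal M_{\rm Trace}^2\lesssim\mathcal M_{\rm GraSP}\le2B^2L\,\mathcal M_{\rm Trace}^2,$$

$$\sigma L\,\mathcal M_{\rm Fwd}\lesssim\mathcal M_{\rm SNIP}\le BL\,\mathcal M_{\rm Fwd}.$$

The proof is in Appendix A.1. Thus $\mathcal M_{\rm Trace}$, $\mathcal M_{\rm Grad}$ and $\sqrt{\mathcal M_{\rm GraSP}}$ measure the gradient, while $\mathcal M_{\rm SNIP}$ measures the output. It remains to understand $\Gamma$.

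### 4.2 A Sharp Comparison of Gradient and Output

Let $\nabla_1$ denote the gradient with respect to the weights on edges leaving the input.

**Theorem 1.** *For every untied network of depth $L$, every input and every $0<p<1$,*

$$\mathbb E\,\Gamma^p\le L^p\,\mathbb E|Z|^{-p},\qquad \mathbb E\frac{(\theta^\top\nabla f)^2}{\|\nabla f\|^2}\le L,\qquad \mathbb E\frac{f^2}{\|\nabla_1f\|^2}\le1.$$

*The linear chain of width one attains the first and third bounds. Linear chains approach the second as their width tends to infinity. The first bound also holds for linear networks with arbitrary weight sharing.*

The proof is in Appendix A.2. No concentration is involved. The gradient and the output may each vary over many orders of magnitude between initializations, but they vary together.

### 4.3 Reversing the Connections among Metrics

**Corollary 1.** *Every untied network satisfies*

$$\mathcal M_{\rm Fwd}\lesssim\mathcal M_{\rm Trace}\lesssim L\,\mathcal M_{\rm Fwd},\qquad \mathcal M_{\rm SNIP}\lesssim B\sqrt L\,\mathcal M_{\rm Trace}.$$

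*If it is graded with $L\ge2$, then also $\sigma\mathcal M_{\rm Trace}\lesssim\mathcal M_{\rm SNIP}$.*

Together with Proposition 1, this makes all three comparisons in (1) two-sided for graded untied networks, with GraSP quadratic in the trace metric. It also replaces the factor $\sqrt d$ in $C_2$ by $\sqrt L$. The two chains in Theorem 1 show that both SNIP bounds have the optimal dependence on $L$.

The forward pass also determines the condition number up to polynomial factors.

**Corollary 2.** *Let the network be untied, and suppose that each neuron adjacent to the input reads all input coordinates with a common scale. Let $X=[x_1\cdots x_m]$ have unit columns and $\lambda_X=\lambda_{\min}(X^\top X)>0$. Put $D=\operatorname{diag}(f_i^2)$. In the positive semidefinite order,*

$$\lambda_XD\lesssim\Theta\lesssim L^2D.$$

*Whenever these bounds hold and $D$ is invertible, its condition number $\kappa_D$ satisfies $L^{-2}\kappa_D\lesssim\kappa\lesssim L^2\kappa_D/\lambda_X$.*

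Both corollaries are proved in Appendix A.3. Under these hypotheses, the score $\kappa/\mathcal M_{\rm Trace}$ of [1] can be estimated within polynomial factors without computing a gradient.

## 5 Separating the Metrics by Weight Sharing

### 5.1 An Upper Bound for Convolutional Networks

A *convolutional network with at least $c$ channels* is an acyclic graph of layers in which each hidden layer has at least $c$ channels and one activation as in Sec. 3.1. There are two kinds of layer:

- In a convolutional layer, each channel is a sum of circular, stride-one convolutions of the incoming layers.
- In a dense layer, each channel is a single linear form in the incoming layers.

Each channel has its own independent Gaussian weights, with one scale per pair of layers. Outputs may be reshaped, and the scalar readout is dense.

**Theorem 2.** *For every such network of depth $L$ with $c\ge48\log(L/\delta)$, and every input, with probability at least $1-6\delta$,*

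$$\Gamma\le\delta^{-2}\sqrt{2L}\;e^{5L/c}.$$

The proof is in Appendix A.4. The two families therefore still agree when $L=O(c)$. The proof also shows that graded networks of this class satisfy $\mathbb E\|\nabla f\|^2=L\,\mathbb Ef^2$ at every depth. Expectations thus give no sign that the exponential factor is needed.

### 5.2 A Matching Exponential Separation

Let $\phi(z)=\sqrt2\max(z,0)$, and consider the graded network of depth $L=2T+1$ given by

$$h_0=x,\qquad h_t=C_t\,\phi(W_th_{t-1}),\qquad f=v^\top h_T.\tag{2}$$

Here $W_t$ is dense with $cN$ rows. The map $C_t$ is a circular convolution with $k$ taps and $c$ input and output channels on $N$ positions. Rescaling the layers does not change $\Gamma$.

**Theorem 3.** *Fix $k$ and $x\ne0$. Let $T\to\infty$ with $kc\ge2$, $c=o(T/\log T)$ and $N/(c^3\log T)\to\infty$. Then $\log\Gamma/(\lambda T)\to1$ in probability, where*

$$\lambda=-\tfrac12\,\mathbb E\log\Big(1+\frac{Q-1}{\pi}\Big),\qquad Q\sim kc\cdot{\rm Beta}\Big(\frac c2,\frac{c(kc-1)}2\Big).$$

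*Moreover, $a_k/c\le\lambda\le1/(\pi^2c)$ for some $a_k>0$.*

The proof is in Appendix A.5. By Theorems 2 and 3, the worst-case ratio is $\exp(\Theta(L/c))$ when $\log L\ll c\ll L/\log L$.

Now fix $c$ and $m$, take $N=\lceil\log^2T\rceil$, and scale the layers to preserve variance, so that $B$ is bounded in probability. The network has only $O(L\log^4L)$ parameters. Yet Proposition 1 gives

$$\mathcal M_{\rm Trace}\ge e^{\Omega(L)}\,\mathcal M_{\rm SNIP}$$

with probability tending to one. Hence (1) has no converse with constants polynomial in $d$.

Both sharing and nonlinearity are needed here. If each position in (2) receives its own filter, or if the ReLUs are removed, Theorem 1 gives $\Gamma=O(L)$ in probability.

### 5.3 Plain Convolutional Networks

The dense hidden layers in (2) are not essential. Consider $L-1$ circular convolutions on $\mathbb Z_N$, each with $c$ output channels, filters of length $N$ and a ReLU, followed by a dense readout. Let the inputs $x\in\mathbb R^N$ have unit norm and satisfy

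$$\frac1N\sum_t\Big(\sum_sx(s)x(s+t)\Big)^2\longrightarrow0.$$

A unit impulse is an example.

**Theorem 4.** *For every $c\ge1$ there is $\lambda_c>0$ such that*

$$\lim_{L\to\infty}\ \liminf_{N\to\infty}\ \mathbb P\big(\Gamma\ge e^{\lambda_cL}\big)=1.$$

The proof is in Appendix A.6. Each ReLU enlarges a perturbation relative to the spatially varying part of the signal. With infinitely many channels, that part becomes negligible compared with the spatial mean. With finitely many, the mean is repeatedly multiplied by a small random matrix, which keeps it from dominating, so the gains accumulate.

## 6 Conclusion & Discussion

For graded untied networks, the metrics of [1] are equivalent up to polynomial factors, after taking the square root of GraSP, and a forward pass determines them to the same accuracy. Convolutions can destroy this equivalence. The rate is of order $1/c$, so the separation concerns networks much deeper than their channel count. It does not contradict the correlations measured in [1].

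Our analysis excludes biases and normalization, and we report no experiments. We use SNIP as defined in [1], with one absolute value outside the sum over parameters. We claim no separation for the variant with an absolute value on each weight. We have not proved the reverse SNIP bound for ungraded networks, or Theorem 4 for filters of fixed length.

## Appendix A: Proofs

### A.1 Proof of Proposition 1

Put $r_i=f_i-y_i$. Then $\nabla\ell_i=r_i\nabla f_i$ and $H_i=\nabla f_i\nabla f_i^\top+r_i\nabla^2f_i$. In a graded network, Euler's identity gives $\theta^\top\nabla f_i=Lf_i$ and $(\nabla^2f_i)\theta=(L-1)\nabla f_i$. Hence

$$\mathcal M_{\rm SNIP}=\frac Lm\Big|\sum_ir_if_i\Big|,\qquad \mathcal M_{\rm GraSP}=\frac1m\Big|\sum_ir_i\big(Lf_i+(L-1)r_i\big)\Theta_{ii}\Big|.$$

The upper bounds follow from $|r_i|,|f_i|\le B$ and Cauchy–Schwarz.

For the lower bounds, condition on $\theta$ and choose $i$ maximizing $\Theta_{ii}$, so that $\Theta_{ii}\ge\mathcal M_{\rm Trace}^2$. Condition also on the other labels. Projecting the gradient onto $\nabla f_i$ gives

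$$m\mathcal M_{\rm Grad}\ge\sigma\sqrt{\Theta_{ii}}\,|g_i-w_0|$$

for a fixed $w_0$. The GraSP sum is quadratic in $g_i$, so

$$m\mathcal M_{\rm GraSP}=(L-1)\sigma^2\Theta_{ii}\,|g_i-w_1|\,|g_i-w_2|$$

for fixed complex $w_1,w_2$. Choosing instead $i$ to maximize $|f_i|$ gives $m\mathcal M_{\rm SNIP}=\sigma L|f_i|\,|g_i-w_3|$, with $|f_i|\ge\mathcal M_{\rm Fwd}$. Finally, $\mathbb P(|g_i-w|\le\delta)\le\delta$ for every complex $w$. ∎

### A.2 Proof of Theorem 1

Suppose there are $J$ nonlinear neurons. For $\epsilon\in\{\pm1\}^J$, form a linear network by giving neuron $v$ the slope $\alpha_v$ if $\epsilon_v=1$ and $\beta_v$ otherwise. Denote its output by $f^\epsilon$ and its pre-activations by $z_v^\epsilon$. Define

$$S(f)=\big(f,\ (|\partial_ef|)_e,\ (\theta_e\partial_ef)_e\big).$$

**Lemma A.1.** *In an untied network, $S(f)$ has the law of $S(f^\epsilon)$, where $\epsilon$ is uniform and independent of $\theta$.*

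*Proof.* If the pre-activation at $v$ is zero, define its sign to be an independent fair sign $\zeta_v$. Let $E_\epsilon$ be the event that $z_v^\epsilon$ has sign $\epsilon_v$ at every nonlinear $v$. By induction in topological order, this is the event that the original network has sign pattern $\epsilon$. These events partition the probability space. On $E_\epsilon$, we almost surely have $f=f^\epsilon$ near $\theta$.

Take $s\in\{\pm1\}^J$, and put $s_v=1$ at all other neurons. Multiply the weight on each edge $(u,v)$ by $s_us_v$, and multiply $\zeta_v$ by $s_v$. Since the network is untied, this map is well defined and preserves the probability measure.

For fixed $\epsilon$, the map multiplies $z_v^\epsilon$ by $s_v$ and leaves $S(f^\epsilon)$ unchanged. Exactly one of the $2^J$ images of any $(\theta,\zeta)$ therefore lies in $E_\epsilon$. Averaging over $s$ gives, for bounded measurable $\psi$,

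$$\mathbb E\big[\psi(S(f^\epsilon))\mathbf 1_{E_\epsilon}\big]=2^{-J}\,\mathbb E\,\psi(S(f^\epsilon)).$$

Now sum over $\epsilon$. ∎

**Lemma A.2.** *If $F$ is a nonzero real polynomial of degree at most $L$ and $0<p<1$, then*

$$\mathbb E\big(\|\nabla F(\theta)\|/|F(\theta)|\big)^p\le L^p\,\mathbb E|Z|^{-p}.$$

*Proof.* Let $\theta'$ be an independent copy of $\theta$, and set $P(t)=F(\theta\cos t+\theta'\sin t)$. By rotation invariance, for every $t$,

$$\mathbb E|P'(t)/P(t)|^p=\mathbb E|Z|^p\cdot\mathbb E(\|\nabla F\|/|F|)^p.\tag{3}$$

Almost surely, $e^{iLt}P(t)$ is a nonzero polynomial of degree at most $2L$ in $e^{it}$. Reflecting roots in the unit circle and padding with trivial factors, we can write

$$|P(t)|=C\prod_{j=1}^{2L}|1-a_je^{it}|,\qquad |a_j|\le1.$$

Differentiating the logarithm gives $P'(t)/P(t)=\operatorname{Im}G(e^{it})$ for almost every $t$, where

$$G(z)=\frac12\sum_{j=1}^{2L}\frac{1+a_jz}{1-a_jz}.$$

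In the open unit disc, $\operatorname{Re}G>0$, and so $\operatorname{Re}(G^p)\ge\cos(\pi p/2)|G|^p$. Since $G(0)=L$, the mean value property and Fatou's lemma yield

$$\frac1{2\pi}\int_0^{2\pi}|P'/P|^p\,dt\le\frac{L^p}{\cos(\pi p/2)}.$$

The number $1/\cos(\pi p/2)$ is the $p$-th absolute moment of a standard Cauchy variable, so it equals $\mathbb E|Z|^p\,\mathbb E|Z|^{-p}$. Combine this with (3). ∎

**The inequalities.** Each ratio in Theorem 1 is a function of $S(f)$. By Lemma A.1, we may assume that the network is linear. Lemma A.2 then gives the first bound. It also applies directly to linear networks with shared weights.

Define the *level* of a trainable edge as the largest number of trainable edges on a path ending with it. Levels lie in $\{1,\dots,L\}$ and increase strictly along paths. Thus $f$ is affine in the vector $\theta_j$ of level-$j$ weights, and the corresponding gradient $\nabla_jf$ is independent of $\theta_j$.

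Given the other weights, $\xi_j=\theta_j^\top\nabla_jf/\|\nabla_jf\|$ is therefore standard normal or zero. Cauchy–Schwarz gives

$$(\theta^\top\nabla f)^2\le\|\nabla f\|^2\sum_j\xi_j^2,$$

which proves the second bound. Level one consists of the input edges, and every input–output path contains exactly one of them. Hence $f=\theta_1^\top\nabla_1f$, which proves the third.

**Sharpness.** For $f=\theta_1\cdots\theta_L$, the third bound is an equality and $\Gamma^2=\sum_j\theta_j^{-2}$. Since $\mathbb Ee^{-s/Z^2}=e^{-\sqrt{2s}}$, this sum has the law of $L^2/Z^2$.

Now take a linear chain of width $n$ with $\mathbb Ef^2=1$. Each $\|\nabla_jf\|^2$ is a product of $L-1$ independent $\chi_n^2/n$ variables, so it tends to one. Also $f$ tends in law to $Z$. Thus $(\theta^\top\nabla f)^2/\|\nabla f\|^2$ tends in law to $LZ^2$, and Fatou's lemma finishes the proof. ∎

### A.3 Proofs of Corollaries 1 and 2

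Theorem 1 with $p=\frac12$, Markov's inequality and a union bound give, simultaneously for all $i$,

$$f_i^2\lesssim\|\nabla_1f_i\|^2\le\Theta_{ii}\lesssim L^2f_i^2,\qquad(\theta^\top\nabla f_i)^2\lesssim L\,\Theta_{ii}.\tag{4}$$

Averaging over $i$ proves the first display of Corollary 1. In the graded case, Proposition 1 gives $\sigma\mathcal M_{\rm Trace}\lesssim\sigma L\mathcal M_{\rm Fwd}\lesssim\mathcal M_{\rm SNIP}$.

Under the hypothesis of Corollary 2, $\nabla_1f_i=u_i\otimes x_i$ for some vector $u_i$. Put $U=[u_1\cdots u_m]$. The Schur product theorem gives

$$\Theta\succeq(U^\top U)\circ(X^\top X)\succeq\lambda_X\operatorname{diag}(\|\nabla_1f_i\|^2).$$

Also $\Theta\preceq m\operatorname{diag}(\Theta_{ii})$ and $\kappa\ge\max_i\Theta_{ii}/\min_i\Theta_{ii}$. Apply (4) to each inequality. ∎

### A.4 Proof of Theorem 2

From now on, a dot denotes the derivative along an independent standard Gaussian direction in a specified group of parameters. Thus $\dot f$ is a standard normal variable times the norm of the gradient in that group. In this proof, the group contains all parameters.

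**Means.** Absorb constants into the scales so that $\alpha_v^2+\beta_v^2=2$. Let $h_v$ be the output of layer $v$. Given the earlier layers, its pre-activation channels are i.i.d. centered Gaussian vectors, and

$$s_v^2:=\mathbb E\big[\|h_v\|^2\mid\text{past}\big]=\sum_ub_{uv}\|h_u\|^2$$

for deterministic $b_{uv}\ge0$.

At each neuron, the conditional law of $(z,\dot z)$ is symmetric under negation. Hence $\phi'(z)^2\dot z^2$ and $\dot z^2$ have the same mean, and

$$\mathbb E\|\dot h_v\|^2=\sum_ub_{uv}\big(\mathbb E\|\dot h_u\|^2+\mathbb E\|h_u\|^2\big).$$

For an input–output path $\gamma$ of layers, let $b_\gamma$ be the product of its coefficients and $|\gamma|$ its length. Unrolling the recursions gives

$$\mathbb Ef^2=\|x\|^2\sum_\gamma b_\gamma,\qquad \mathbb E\|\nabla f\|^2=\|x\|^2\sum_\gamma|\gamma|\,b_\gamma\le L\,\mathbb Ef^2.\tag{5}$$

**The lower tail of the output.** We track norms layer by layer, as in [14]. Put $\omega_v=\|h_v\|^2/s_v^2$, with $\omega_v=1$ if $s_v=0$. Conditionally on the past, $\omega_v$ is an average of at least $c$ i.i.d. nonnegative variables of mean one. Their second moments are at most $6$, by Cauchy–Schwarz and $\mathbb E\phi(Z)^4\le6$.

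The Chernoff bound with $e^{-y}\le1-y+y^2/2$ gives $\mathbb P(\omega_v<\frac12\mid\text{past})\le e^{-c/48}$. Moreover,

$$\omega^{-1}\mathbf 1_{\omega\ge1/2}\le1-(\omega-1)+2(\omega-1)^2,$$

so the left side has conditional mean at most $1+10/c$ at $\omega=\omega_v$. For a fixed path, with the product taken over its hidden layers, Markov's inequality yields

$$\mathbb P\Big(\prod_{v\in\gamma}\omega_v<\delta e^{-10L/c}\Big)\le\delta+Le^{-c/48}\le2\delta.$$

With probability at least $1-4\delta$, the paths on which this event occurs carry at most half of $\sum_\gamma b_\gamma$. The conditional variance of the output then satisfies

$$s_{\rm out}^2=\|x\|^2\sum_\gamma b_\gamma\prod_{v\in\gamma}\omega_v\ge\tfrac12\delta e^{-10L/c}\,\mathbb Ef^2.$$

Finally, $f^2\ge\delta^2s_{\rm out}^2$ with probability at least $1-\delta$. By (5), $\|\nabla f\|^2\le L\,\mathbb Ef^2/\delta$ with probability at least $1-\delta$. Combining the three bounds proves the theorem. ∎

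### A.5 Proof of Theorem 3

**One block.** Let $C$ be one convolution, with filter array $K$, and put $M=C^\top C/\|C\|_F^2$. We have $\|C\|_F^2=N\|K\|_F^2$ and $\|C\|_{\rm op}^2\le k\|K\|_F^2$. Therefore

$$\operatorname{tr}M=1,\qquad\|M\|_F^2\le\|M\|_{\rm op}\le k/N,\qquad\|M\mathbf 1\|^2\le k^2c/N.$$

Set $Q=\mathbf 1^\top M\mathbf 1$. Each of the $c$ filters has $kc$ entries. Splitting each filter into its constant and orthogonal components shows that $Q$ has the stated law. In particular, $\mathbb EQ=1$ and $\operatorname{Var}Q\le2/c$.

Let $a,b\in\mathbb R^{cN}$ be independent standard Gaussian vectors, and put $u=\phi(a)$ and $w=\phi'(a)\odot b$. The coordinates of $u$ have mean $\pi^{-1/2}$ and second moment one. Given $C$,

$$\mathbb E\,u^\top Mu=1+\frac{Q-1}\pi,\qquad\mathbb E\,w^\top Mw=1,\qquad\mathbb E\,u^\top Mw=0.\tag{6}$$

We use the Hanson–Wright inequality [15]. If $y$ has independent centered coordinates with subgaussian norms bounded by an absolute constant, then for an absolute $a_0>0$,

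$$\mathbb P(|y^\top My-\mathbb Ey^\top My|>\varepsilon)\le2\exp\Big(-a_0\min\Big\{\frac{\varepsilon^2}{\|M\|_F^2},\frac{\varepsilon}{\|M\|_{\rm op}}\Big\}\Big).$$

Apply it to the centered versions of $u$, $w$ and $u+w$. The remaining linear terms are subgaussian with variance proxy $O(\|M\mathbf 1\|^2)$. For $\varepsilon<1$, all three forms in (6) are thus within $\varepsilon$ of their means, except with probability $O(e^{-a'\varepsilon^2N/c})$, where $a'>0$ depends only on $k$.

By the assumption on $N$, we can choose $\varepsilon=o(1/c)$ so that this probability is $o(T^{-2})$.

**Propagation.** Perturb a single layer. At the input of a later block, write $\dot h=\nu h+\rho\|h\|e$, where $\rho\ge0$ and $e$ is a unit vector orthogonal to $h$. Given the past, $a=Wh/\|h\|$ and $b=We$ are independent standard Gaussian vectors. Since $\phi'(a)\odot a=\phi(a)$, the block returns

$$h'=\|h\|\,Cu,\qquad\dot h'=\|h\|(\nu\,Cu+\rho\,Cw).$$

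Hence $\rho'=\rho\operatorname{dist}(Cw,\mathbb RCu)/\|Cu\|$ and $\nu'=\nu+\rho\langle Cw,Cu\rangle/\|Cu\|^2$. On the concentration event for block $t$, this gives

$$\rho'=\rho\,e^{Y_t+O(\varepsilon)},\qquad|\nu'-\nu|\le\rho,\qquad Y_t=-\tfrac12\log\Big(1+\frac{Q_t-1}\pi\Big).\tag{7}$$

By a union bound, (7) holds for all perturbed layers and all later blocks with probability tending to one. The i.i.d. variables $Y_t$ do not depend on which layer is perturbed.

**The rate.** Put $V=(Q-1)/\pi\ge-1/\pi$. Since $\mathbb EV=0$,

$$\lambda=\tfrac12\mathbb E[V-\log(1+V)].$$

This is positive because $Q$ is not constant. It is at most $\frac12\mathbb EV^2\le1/(\pi^2c)$. As $c\to\infty$, the central limit theorem gives $\sqrt c\,(Q-1)\Rightarrow N(0,2)$, so Fatou's lemma yields $\liminf c\lambda\ge1/(2\pi^2)$. This proves $\lambda\ge a_k/c$.

Also $\operatorname{Var}Y_t=O(1/c)$. By Kolmogorov's maximal inequality,

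$$\max_{t\le T}\Big|\sum_{s\le t}Y_s-\lambda t\Big|=O_{\mathbb P}\big(\sqrt{T/c}\big)=o_{\mathbb P}(\lambda T).\tag{8}$$

Both $T\varepsilon$ and $\log T$ are $o(\lambda T)$.

**Summing over layers.** Perturbing $W_t$ has the same effect as entering block $t$ with $(\nu,\rho)=(0,1)$.

Perturbing $C_t$ gives $\|\dot h_t\|/\|h_t\|=\|\dot Cu\|/\|Cu\|$. Here $\mathbb E\|\dot Cu\|^2=kc^2N$, while $\|Cu\|^2\ge N\|K\|_F^2/2$ on the concentration event. Also $\mathbb P(\|K\|_F<T^{-2})\le T^{-2}$. So, with probability tending to one, these ratios are at most $T^{O(1)}$ for all $t$.

By (7) and (8), every perturbation of a $W_t$ or $C_t$ satisfies

$$\|\dot h_T\|/\|h_T\|\le e^{(1+o(1))\lambda T}.$$

For $W_1$, the matching lower bound holds as well, because this ratio is at least the final value of $\rho$.

The norm of the gradient in the perturbed layer, divided by $|f|$, equals

$$\frac{\|\dot h_T\|}{\|h_T\|}\cdot\frac{|Z_1|}{|Z_2||Z_3|},\tag{9}$$

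where each $Z_j$ is marginally standard normal. With probability tending to one, all $O(T)$ of these variables have absolute value in $[T^{-2},T]$. The readout contributes only $\|h_T\|/|f|=1/|Z_3|$. Summing the squares over the $2T+1$ layers proves the theorem. ∎

### A.6 Proof of Theorem 4

Take $\phi(z)=\max(z,0)$, and scale every layer after the first by $(cN)^{-1/2}$. Perturb only the first layer.

**Exact recursion.** Let $Y_j(p)=(z_j(p),\dot z_j(p))$ be the pre-activation and its derivative at position $p$ of channel $j$. Given the earlier layers, $Y_1,\dots,Y_c$ are i.i.d. centered stationary Gaussian processes. Write $R(t)=\mathbb E\,Y_j(p)Y_j(p+t)^\top$. With $\Psi(z,\dot z)=(\phi(z),\phi'(z)\dot z)$, the next layer has covariance

$$R'(t)=\frac1{cN}\sum_{j,p}\Psi(Y_j(p))\,\Psi(Y_j(p+t))^\top.$$

Define

$$A=\frac1N\sum_tR(t),\qquad\Sigma=R(0)-A,\qquad\Delta=\frac1N\sum_t\|R(t)-A\|_F^2.$$

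The spatial mean $b_j$ of $Y_j$ has law $N(0,A)$. It is uncorrelated with, hence independent of, the process $Y_j^\circ=Y_j-b_j$, whose covariance is $R(t)-A$. By the assumption on $x$, the first layer has $(A,\Sigma,\Delta)\to(0,I,0)$.

**The limit $N\to\infty$.** Suppose that $(A,\Sigma)$ converges along a deterministic sequence, with limiting $\Sigma_{11}>0$, and that $\Delta\to0$. Couple the $b_j$ so that they converge, and condition on them.

For independent uniform $p,p',t$, each pairwise difference among $p,\ p+t,\ p',\ p'+t$ is uniform. Since $\Delta\to0$, the values of $Y_j^\circ$ at these four points converge in law to independent copies of $Y\sim N(0,\Sigma)$.

The map $\Psi$ has linear growth and is continuous off the null set $\{z=0\}$. So the joint moments of the four values of $\Psi$ converge too. Using $p$ and $p'$, the spatial averages of $\Psi$ and $\Psi\Psi^\top$ converge in $L^2$ to their expectations at $b_j+Y$.

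Put $\bar\Psi_j=\mathbb E_Y\Psi(b_j+Y)$. Using all four points, the mean square over $t$ of the empirical autocorrelation of $\Psi(Y_j)-\bar\Psi_j$ tends to zero in expectation. Hence $\Delta'\to0$ in probability.

By induction and the Skorokhod representation, at every fixed depth $(A,\Sigma)$ converges in law to the Markov chain

$$A'=\frac1c\sum_j\bar\Psi_j\bar\Psi_j^\top,\qquad\Sigma'=\frac1c\sum_j\operatorname{Cov}_Y\Psi(b_j+Y),\qquad b_j\overset{\rm iid}\sim N(0,A).\tag{10}$$

The condition $\Sigma_{11}>0$ is preserved at each step.

**Gain at each layer.** For the chain (10), define

$$s^2=\Sigma_{11},\qquad\tau^2=\det\Sigma/\Sigma_{11},\qquad r^2=A_{11}/s^2.$$

Let $\mu(a)$ and $v(a)$ be the mean and variance of $(a+Z)_+$, and let $\Phi$ be the normal distribution function. The first coordinate of $b_j/s$ is $a_j=rg_j$, with fresh independent standard normal $g_j$. Then

$$s'^2=\frac{s^2}c\sum_jv(a_j),\qquad r'^2=\frac{\sum_j\mu(a_j)^2}{\sum_jv(a_j)}.$$

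For $(z_j,\dot z_j)=b_j+Y$, the conditional variance of $\dot z_j$ given $z_j$ is $\tau^2$. The law of total variance gives

$$\tau'^2=\min_{\nu}\frac1c\sum_j\operatorname{Var}_Y\big(\phi'(z_j)\dot z_j-\nu\phi(z_j)\big)\ge\frac{\tau^2}c\sum_j\Phi(a_j).$$

Therefore

$$\frac{\tau'^2}{s'^2}\ge\frac{\tau^2}{s^2}\,\min_j\frac{\Phi(a_j)}{v(a_j)}.\tag{11}$$

The Gaussian Poincaré inequality states that $\operatorname{Var}\psi(Z)\le\mathbb E\psi'(Z)^2$, with equality only for affine $\psi$. Thus $\Phi/v>1$ everywhere. By continuity, it is bounded away from one on compact sets.

**The spatial mean does not dominate.** For $a\le0$, Cauchy–Schwarz gives $\mu^2\le(v+\mu^2)/2$, so $\mu^2\le v$. For $a\ge0$, we have $\mu\le a+1$ and $v(a)\ge v(0)$, since $dv/da=2\mu(1-\Phi)\ge0$. Hence

$$r'^2\le C\big(1+r^2\max_jg_j^2\big).$$

As $r\to\infty$, the ratio $r'^2/r^2$ tends to the average of $g_j^2$ over the indices with $g_j>0$, or to zero if there are none. This limit has mean $1-2^{-c}$. Dominated convergence gives constants $\eta,C'>0$, depending only on $c$, such that

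$$\mathbb E[r'^2\mid r]\le(1-\eta)r^2+C'.$$

Since $r_1=0$, it follows that $\sup_\ell\mathbb Er_\ell^2<\infty$. By Jensen's inequality,

$$r_{\ell+1}\le(1-\eta/2)r_\ell+\sqrt{C'}+D_\ell,$$

where $D_\ell=r_{\ell+1}-\mathbb E[r_{\ell+1}\mid r_\ell]$ are martingale differences bounded in $L^2$. Summing and applying Chebyshev's inequality gives a constant $K_1$ such that $\sum_{\ell<L}r_\ell\le K_1(L-1)$ with probability tending to one. On that event, at least half of the steps have $r_\ell\le2K_1$.

Choose $K_2$ with $\mathbb P(\max_j|g_j|\le K_2)\ge4/5$. With probability tending to one, at least three quarters of the steps satisfy this bound. At least a quarter of the steps then have $\max_j|a_j|\le2K_1K_2$.

By (11), there is $\lambda'>0$ such that $\tau_L/s_L\ge e^{\lambda'L}$ with probability tending to one.

**The readout.** Given the hidden layers, $(f,\dot f)$ is Gaussian with covariance $A_L+\Sigma_L$. As $N\to\infty$, the ratio of the standard deviation of $\dot f$ to that of $f$ converges in law to a variable that is at least

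$$\frac{\tau_L}{s_L\sqrt{1+r_L^2}}.$$

As in (9), $\Gamma$ is at least this ratio of standard deviations times $|Z_1|/(|Z_2||Z_3|)$. The variables $r_L$ are tight. The logarithm of the Gaussian factor is tight uniformly in $N$ and $L$. The theorem follows with $\lambda_c=\lambda'/2$. ∎
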